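# Sequentially lifted cover facets cannot be listed in output-polynomial time under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nemhauser and Vance showed that the facets obtained by sequentially lifting a minimal cover of a 0–1 knapsack constraint correspond to the maximal sets of an independence system. We ask whether these facets can be listed in time polynomial in their number and the size of the knapsack. Under the Exponential Time Hypothesis (ETH) they cannot. If $s$ is the number of variables plus the number of facets, then time $s^{o(\sqrt{\log s/\log\log s})}$ does not suffice, even when all items of the cover but one have the same weight. The proof embeds a given independence system in the system of a cover while controlling the number of extra facets. We also show that incremental quasi-polynomial time suffices in the presence of nonoverlapping generalized upper bound constraints, where the number of minimal dependent sets can be exponential in $s$.

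*Keywords:* Cover facets; Knapsack polytope; GUB constraints; Enumeration complexity

## 1. Introduction

One minimal cover can yield many facets of the knapsack polytope, because the lifting coefficients depend on the order in which they are computed. Many orders may also yield the same facet. We study whether all the different facets can be found with an effort governed by their number.

Let $N=\{1,\dots,n\}$ and consider the convex hull of the points $x\in\{0,1\}^N$ with

$$\sum_{j\in N}a_jx_j\le b,\qquad \sum_{j\in S_l}x_j\le 1\quad\forall l\in L.$$

The data are integers with $0<a_j\le b$. The *generalized upper bound* (GUB) sets $S_l$ partition $N$, and the ordinary knapsack is the case in which they are singletons. A *selection* is a set with at most one item from each GUB. We write $a(Q)=\sum_{j\in Q}a_j$, and likewise for other vectors.

A *minimal cover* is a selection $C$ with $a(C)>b$ and $a(C\setminus\{j\})\le b$ for all $j\in C$. Put $r=|C|$ and $\bar C=N\setminus C$. A *lifted cover inequality* (LCI) has the form

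$$\sum_{j\in C}x_j+\sum_{j\in\bar C}\alpha_jx_j\le r-1 \tag{1}$$

with nonnegative integers $\alpha_j$. The facet-defining LCIs are those produced by lifting the variables of $\bar C$ up from zero, one at a time. We call them the *facets of $C$*. Fractional liftings and down-lifting are not considered here.

Let $\mu_i$ be the total weight of the $i$ heaviest items of $C$. For $j\in\bar C$, define $\beta_j$ by $\mu_{\beta_j}\le a_j<\mu_{\beta_j+1}$ and put $h_j=\beta_j+1$. For $j\in C$, put $h_j=1$. A *violator* is a selection $V$ with

$$a(V)\le b,\qquad h(V)\ge r. \tag{2}$$

A set $S\subseteq\bar C$ is *independent* if $S\cup C$ contains no violator. Conditions (5) and (6) of Nemhauser and Vance [14] express this in closed form. Independence can be tested by dynamic programming with $O(nr)$ arithmetic operations. We call a maximal independent set a *basis*.

Building on Balas [1] and Balas and Zemel [2], Nemhauser and Vance [14, Theorem 1] proved the following.

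> The LCI (1) defines a facet if and only if, for some basis $S$, we have $\alpha_j=\beta_j+1$ on $S$ and $\alpha_j=\beta_j$ on $\bar C\setminus S$.

Listing the facets of $C$ is therefore the same as listing the bases.

For the ordinary knapsack, the facet belonging to a given order can be computed in polynomial time [16], and such facets can be recognized in polynomial time [6]. Separation is NP-hard [5], but this is no obstacle to listing in time polynomial in the output. Hojny and Roy [7] list the bases up to symmetry in polynomial time when the whole knapsack has a bounded number of distinct weights.

For general independence systems, output-polynomial listing is impossible unless P = NP [10]. When the minimal dependent sets are given explicitly, the problem is *hypergraph dualization*, which takes quasi-polynomial time [4]. Kobayashi, Kurita and Wasa [9] recently proved a quasi-polynomial lower bound for dualization under ETH; see also Mary [12]. ETH [8] asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. These results do not decide our question, since the system of a cover comes from a single inequality and its dependent sets are given only implicitly.

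Let $m$ be the number of facets of $C$, let $s=n+m$, and put $\tau(s)=\sqrt{\log s/\log\log s}$. Our main result is that ETH excludes listing in time $s^{o(\tau(s))}$, already without GUB constraints. We complement it with an algorithm that allows nonoverlapping GUB constraints and uses $s^{O(\log n\,\log^2 r)}$ arithmetic operations. Under ETH the complexity is thus quasi-polynomial and not polynomial. We do not determine the exact exponent.

Section 2 constructs covers with prescribed independent sets, and Section 3 gives an example. Section 4 proves the lower bound. Section 5 presents the algorithm.

## 2. Covers with prescribed independent sets

There are no GUB constraints in this section. We first show that a cover with one light item can test an equation.

**Lemma 1.** *Let $T$ and $g_j\le T$, $j\in J$, be positive integers. In the knapsack*

$$(T+2)\sum_{i=1}^{T}x_i+Tx_{T+1}+(T+1)\sum_{j\in J}g_jy_j\le T(T+2), \tag{3}$$

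*the $x$-items form a minimal cover $C$, and $h_j=g_j$ for $j\in J$. A set $S\subseteq J$ is independent if and only if no $Q\subseteq S$ has $g(Q)=T$.*

**Proof.** We have $a(C)=b+T$, and the lightest item of $C$ has weight $T$. So $C$ is a minimal cover with $r=T+1$. Since $1\le g_j\le T$,

$$\mu_{g_j-1}=(T+2)(g_j-1)\le (T+1)g_j<(T+2)g_j=\mu_{g_j}.$$

Hence $h_j=g_j$. If a set $V$ has $u$ heavy items and $v\in\{0,1\}$ light items of $C$, then

$$a(V)=(T+1)h(V)+u-v.$$

As $b=(T+1)^2-1$, condition (2) holds exactly when $h(V)=T+1$, $u=0$ and $v=1$. The violators therefore consist of the light item together with a set $Q\subseteq J$ with $g(Q)=T$. □

To forbid given sets $F_1,\dots,F_M$, one could add for each $F_i$ an item that completes its sum to $T$. A basis could then keep any subset of these items, and exponentially many unwanted facets might appear. Such a construction says nothing about time measured against the output. We instead activate $F_i$ by the *absence* of an item $z_i$ from an otherwise full set $Z$. Omitting two items of $Z$ then removes every restriction, so few extra bases arise.

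Call a set *free* if it contains none of $F_1,\dots,F_M$.

**Theorem 2.** *Let $F_1,\dots,F_M$, $M\ge2$, be nonempty subsets of $E=\{1,\dots,p\}$, not necessarily distinct, each of size at most $t\le p$. Let $Z=\{z_1,\dots,z_M\}$. There is a knapsack (3) with $\bar C=E\cup Z$ and*

$$n\le 4M(2p^2)^{t+1}$$

*variables, constructible in time polynomial in $n$, with the following properties.*

*(i) The bases containing $Z$ are the sets $I\cup Z$ with $I$ a maximal free subset of $E$.*

*(ii) Every other basis is one of the at most $\binom M2+tM$ sets*

$$E\cup(Z\setminus\{z_i,z_j\})\quad(i\ne j),\qquad (E\setminus\{e\})\cup(Z\setminus\{z_i\})\quad(e\in F_i). \tag{4}$$

**Proof.** We use the standard encoding of small sets by power sums. Choose a prime $\pi$ with $p<\pi\le2p$. Put $B=p\pi$, $\Lambda=B^{t+1}$ and

$$g_e=\sum_{i=0}^{t}(e^i\bmod\pi)\,B^i\qquad(e\in E).$$

No carries occur when these numbers are added in base $B$. Thus $g(E)<\Lambda$, and $g(Q)$ determines $|Q|$ and the first $t$ power sums of $Q$ modulo $\pi$. If $|Q|\le t<\pi$, Newton's identities determine the polynomial $\prod_{e\in Q}(X-e)$ over $\mathbb F_\pi$, and hence $Q$. Consequently, for all $Q\subseteq E$,

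$$g(Q)=g(F_i)\iff Q=F_i. \tag{5}$$

Put $g_{z_i}=\Lambda+g(F_i)$ and $T=g(Z)-\Lambda$. Since $M\ge2$, no $g_j$ exceeds $T$, so Lemma 1 applies. Also $T<2M\Lambda$, which gives $n=T+1+p+M\le4M\Lambda$.

For $Q\subseteq E$ and $Z'\subseteq Z$, the equation $g(Q\cup Z')=T$ reads

$$g(Q)=g(Z\setminus Z')-\Lambda .$$

The left side lies in $[0,\Lambda)$. The right side is negative if $Z'=Z$, and is at least $\Lambda$ if $Z'$ omits two or more items. By (5), the sets of sum $T$ are therefore exactly

$$F_i\cup(Z\setminus\{z_i\}),\qquad i=1,\dots,M.$$

So $I\cup Z$ is independent exactly when $I$ is free, which proves (i).

The sets (4) are independent. A basis that omits at least two items of $Z$ is contained in a set of the first kind. A basis that omits only $z_i$ from $Z$ also omits an item of $F_i$, so it is contained in a set of the second kind. Maximality gives (ii). □

## 3. An example

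**Example 1.** Let $E=\{1,2,3\}$, $F_1=\{1,2\}$ and $F_2=\{2,3\}$. The construction needs only (5) and $g(E)<\Lambda$, so we may take $(g_1,g_2,g_3)=(1,2,4)$ and $\Lambda=8$. Then $g_{z_1}=11$, $g_{z_2}=14$ and $T=17$. The knapsack is

$$19\sum_{i=1}^{17}x_i+17x_{18}+18y_1+36y_2+72y_3+198y_{z_1}+252y_{z_2}\le323,$$

with $\beta=(0,1,3,10,13)$. The sets of sum 17 are $\{1,2,z_2\}$ and $\{2,3,z_1\}$. The 120 lifting orders give five facets $\sum_i x_i+\alpha y\le17$.

| Basis | $\alpha$ |
|---|---|
| $\{1,3,z_1,z_2\}$ | $(1,1,4,11,14)$ |
| $\{2,z_1,z_2\}$ | $(0,2,3,11,14)$ |
| $\{1,2,3\}$ | $(1,2,4,10,13)$ |
| $\{2,3,z_2\}$ | $(0,2,4,10,14)$ |
| $\{1,2,z_1\}$ | $(1,2,3,11,13)$ |

The first two come from the maximal free sets $\{1,3\}$ and $\{2\}$. The other three have the form (4).

## 4. A lower bound for listing LCIs

Theorem 2 costs a factor $p^{O(t)}$, so it is not a polynomial reduction from general dualization. We need hard families for which $p^t$ is small as well. The following lemma supplies them. It was prompted by the lower bound of Kobayashi, Kurita and Wasa [9], and we claim no novelty for it as a statement about hypergraphs. We prove it in full because we need its parameters.

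Let $\Phi$ be a nonempty set of clauses, each with one to three literals, on $\nu$ variables, where $\nu$ is large. Choose a prime $q$ with $\nu^4\le q\le2\nu^4$, and identify the clauses with distinct elements of $\mathbb F_q$. Put

$$k=\left\lceil(\nu/\log_2\nu)^{1/3}\right\rceil,\qquad \ell=\lfloor\log_2q\rfloor,\qquad \gamma=\lceil\nu/(k\ell)\rceil .$$

Divide the variables into $\gamma$ nonempty blocks of size at most $k\ell$. Let $E$ consist of all truth assignments to single blocks. Within each block, give the assignments $\sigma$ distinct polynomials $f_\sigma$ over $\mathbb F_q$ of degree less than $k$. This is possible because $2^{k\ell}\le q^k$.

A set $Q\subseteq E$ *settles* a clause $c$ if either

- some $\sigma\in Q$ makes a literal of $c$ true, or
- $Q$ contains assignments $\sigma,\sigma'$ to the same block with $f_\sigma(c)\ne f_{\sigma'}(c)$.

Call $Q$ *total* if it settles every clause, and *consistent* if it has at most one assignment to each block. Then $\Phi$ is satisfiable if and only if a consistent total set exists.

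Let $F_1,\dots,F_M$ be the total sets of size at most $2k$. For a clause $c$ and $y\in\mathbb F_q^\gamma$, let $I_{c,y}$ consist of the assignments $\sigma$ that make no literal of $c$ true and have $f_\sigma(c)=y_i$, where $i$ is the block of $\sigma$.

**Lemma 3.** *Every inconsistent total set contains some $F_i$. A set fails to be total if and only if it is contained in some $I_{c,y}$.*

**Proof.** Let $Q$ be total and contain different assignments $\sigma,\sigma'$ to one block. The polynomial $f_\sigma-f_{\sigma'}$ has at most $k-1$ roots, so this pair settles all but at most $k-1$ clauses. Each remaining clause is settled by at most two members of $Q$. This gives a total subset of size at most $2+2(k-1)=2k$.

A set fails to settle $c$ exactly when none of its members makes a literal of $c$ true and $f_\sigma(c)$ is constant on its members in each block. This is the same as being contained in some $I_{c,y}$. □

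**Theorem 4.** *Assume ETH, and write $s=n+m$.*

*(i) No algorithm decides in time $s^{o(\tau(s))}$ whether a given list of $m$ facets of a minimal cover contains all its facets.*

*(ii) No algorithm lists all $m$ facets of a given minimal cover in time $s^{o(\tau(s))}$.*

*Both statements hold for knapsacks without GUB constraints in which all data are at most $n^2$ and all items of the cover but one have the same weight.*

**Proof.** Given $\Phi$, construct $F_1,\dots,F_M$ by inspecting all subsets of $E$ of size at most $2k$. The set $E$ is total and inconsistent, so $M\ge1$ by Lemma 3. Repeat a set if necessary to get $M\ge2$. If some $F_i$ is consistent, then $\Phi$ is satisfiable and we stop.

Otherwise apply Theorem 2 with $p=|E|$ and $t=\min\{2k,p\}$. The resulting knapsack has the stated form. Take as *candidates* the sets (4) and the sets $I_{c,y}\cup Z$. Let $\mathcal L$ be the list of candidates that are bases.

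We claim that $\mathcal L$ contains all bases if and only if $\Phi$ is unsatisfiable.

Suppose that $\Phi$ is unsatisfiable. Every total set is then inconsistent, so by Lemma 3 the free sets are exactly the sets that are not total. Every maximal free set therefore equals some $I_{c,y}$. By Theorem 2, every basis is a candidate.

Suppose that $\Phi$ is satisfiable, and let $W$ be a consistent total set. No $F_i$ is consistent, so $W$ is free, and some basis contains $W\cup Z$. This basis is not one of the sets (4), which omit part of $Z$. It is not a set $I_{c,y}\cup Z$ either, because $W$ is total. This proves the claim.

Next we estimate sizes. Since $p\le\gamma q^k$ and $M\le(p+1)^{2k}$, both $n$ and the number of sets (4) are $2^{O(k^2\log\nu)}$. There are at most $q^{\gamma+1}=2^{O(\nu/k+\log\nu)}$ sets $I_{c,y}$. By the choice of $k$, the construction time and $s_0=n+|\mathcal L|$ are both at most

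$$2^{O(\nu^{2/3}(\log\nu)^{1/3})}.$$

It follows that $\tau(s_0)\log s_0=O(\nu)$, and so

$$s_0^{\,o(\tau(s_0))}=2^{o(\nu)}. \tag{6}$$

An algorithm as in (i), applied to $\mathcal L$, would therefore solve 3-SAT in time $2^{o(\nu)}$.

For (ii), fix $\varepsilon>0$ and run the listing algorithm for $2^{\varepsilon\nu}$ steps. If $\Phi$ is unsatisfiable, then $m=|\mathcal L|$, so for large $\nu$ the algorithm finishes by (6). If it does not finish, $\Phi$ is satisfiable. If it finishes, we compare its output with $\mathcal L$. This solves 3-SAT in time $2^{O(\varepsilon\nu)}$ for every $\varepsilon>0$, contrary to ETH. □

## 5. Listing LCIs with nonoverlapping GUB constraints

We now allow arbitrary nonoverlapping GUBs. The usual route to a quasi-polynomial algorithm is to bound the number of minimal dependent sets in terms of the number of bases, and then to generate both families together [3, 4]. With GUBs no adequate bound exists.

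**Example 2.** In (3), take $2T$ items with $g_j=1$ and group them into $T$ GUBs of size two. A set is dependent exactly when it meets all these GUBs. There are $3T+1$ variables, $T$ bases and $2^T$ minimal dependent sets.

We therefore search for one particular missing independent set. For each small collection of binary choices, we compute a combination that this set cannot exhibit. Only few sets avoid all the excluded combinations. Growing such a family one coordinate at a time is an idea used by Mary [11] for hypergraphs of bounded VC-dimension. Step 2 below is in the spirit of the coding lemma of Paturi, Pudlák and Zane [15].

Suppose that $m\ge1$ bases are known, and let $\mathcal D$ be the family of their complements in $\bar C$. Call $Q\subseteq\bar C$ *new* if it meets every member of $\mathcal D$. Another basis exists exactly when a new independent set exists, and any such set extends greedily to another basis. Since the known bases are independent,

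$$\text{every violator meets every member of }\mathcal D. \tag{7}$$

As a preliminary step, consider all items $i,j\in\bar C$ in a common GUB and all $D,D'\in\mathcal D$ with $i\in D\setminus D'$ and $j\in D'\setminus D$. The set

$$\bigl(\bar C\setminus(D\cup D')\bigr)\cup\{i,j\}$$

is independent, because by (7) a violator within its union with $C$ would contain both $i$ and $j$. If one of these sets is new, we are done.

Assume that none is new. Then every minimal new set $Q$ is a selection. Indeed, if $Q$ contained $i$ and $j$ from one GUB, minimality would give $D,D'\in\mathcal D$ with $D\cap Q=\{i\}$ and $D'\cap Q=\{j\}$. The displayed set would then contain $Q$ and be new.

Put $\tilde a_j=a_j+2^{-j}$. Different sets have different $\tilde a$-weights, and $\tilde a(U)<\tilde a(U')$ implies $a(U)\le a(U')$. If new independent sets exist, let $Q^*$ be one of minimum cardinality and, subject to this, of maximum $\tilde a$-weight. It is a minimal new set, hence a selection.

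An *option* at $l\in L$ is either the empty set or a single item of $S_l\cap\bar C$. A *frame* is a set $X\subseteq L$ with two different options specified at each $l\in X$. Its *patterns* are the $2^{|X|}$ sets obtained by choosing one specified option at each index. A frame has *type I* if one of the two options is empty at every index, and *type II* if no option is empty. For $Y\subseteq L$, write $N_Y=\bigcup_{l\in Y}S_l$.

In the rest of this section we use the parameters

$$t=\lceil\log_2(r+1)\rceil+3,\qquad k=8(t+3),\qquad w=4t+\lceil8\ln(32m)\rceil,\qquad d=25wkt.$$

**Lemma 5.** *Given a frame $X$ of type I or II with $|X|=d$, one can find with $n^{O(d)}$ arithmetic operations either a new independent set, or a pattern $P$ such that $Q^*\cap N_X\ne P$ if $Q^*$ exists.*

**Proof.** *Step 1: Moves and tests.* For each $t$-subset $Y$ of $X$, we form disjoint ordered pairs $U\to U'$ of patterns on $Y$, called *moves*.

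- In type I, $U$ contains the item at the first index of $Y$, and $U'$ is obtained by deleting it.
- In type II, group the patterns by the value of $\min\{h(U),r\}$. Pair them within each group, leaving at most one over. Orient each pair so that $\tilde a(U)<\tilde a(U')$.

At most $r+1\le2^t/8$ patterns are unpaired. Hence at least $7/16$ of the patterns on $Y$ start a move. We call $Y$ *movable* for a pattern $P$ if $P\cap N_Y$ starts a move, and write $P^Y$ for the result of making it.

A set $D\in\mathcal D$ *touches* $l\in X$ if it contains an item that is one of the two options at $l$. It is *narrow* if it touches at most $w$ indices.

A *test* is a sequence $(Y_1,\dots,Y_k)$ of disjoint $t$-subsets of $X$. It *pins* $P$ if there are $K\subseteq\{1,\dots,k\}$ with $|K|=k/8$ and sets $D_i\in\mathcal D$, $i\in K$, such that:

- for each $i\in K$, $Y_i$ is movable for $P$, $D_i\cap P^{Y_i}=\emptyset$, and $D_i$ touches no index of any $Y_{i'}$ with $i'\ne i$;
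- the set $W=P\cup\bigl(\bar C\setminus(N_X\cup\bigcup_{i\in K}D_i)\bigr)$ is new.

Enumerate all patterns, tests, sets $K$ and choices of the $D_i$. There are at most $2^d\,n^{kt}\,2^k\,m^k=n^{O(d)}$ combinations. If one of the new sets $W$ is independent, return it. Assume from now on that all of them are dependent.

*Step 2: Each test pins at most $1/64$ of the patterns.* Fix a test. Put two patterns in the same class if they agree outside $Y_1\cup\dots\cup Y_k$ and, on each $Y_i$, either agree or are the two ends of a move. Each class is a cube, with one binary coordinate for each $Y_i$ on which its patterns are paired.

For each pinned $P$, fix $K$, the $D_i$ and $W$ as above, and choose a violator $V_P\subseteq W\cup C$. Give $P$ the label $\min\{h(V_P\cap N_X),r\}$. Among the pinned patterns with a given class and label, let $P$ maximize $a(V_P\cap N_X)$, and let $P'$ be arbitrary. Then

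$$(V_{P'}\cap N_X)\cup(V_P\setminus N_X)$$

is a selection satisfying (2). By (7), it meets each of the sets $D_i$ chosen for $P$. The part $V_P\setminus N_X$ misses $D_i$, so $P'$ meets $D_i$.

If $P'$ differed from $P$ on $Y_i$ for some $i\in K$, it would agree with $P^{Y_i}$ at every index touched by $D_i$, and would miss $D_i$. Thus $P'$ agrees with $P$ on $k/8$ fixed coordinates of the cube. There are at most $r+1$ labels, so the pinned fraction of each class is at most $(r+1)2^{-k/8}\le1/64$.

*Step 3: Choosing the pattern.* Some pattern $P$ has the following three properties.

(a) Every $D\in\mathcal D$ with $|D\cap P|\le t$ is narrow.

(b) At least $1/3$ of the $t$-subsets of $X$ are movable for $P$.

(c) Fewer than $1/7$ of the tests pin $P$.

To see this, choose $P$ uniformly at random. If $D$ is not narrow, then $|D\cap P|$ stochastically dominates a binomial variable with parameters $w$ and $1/2$. Since $t\le w/4$, Hoeffding's inequality shows that (a) fails with probability at most $me^{-w/8}\le2/64$. By Step 2 and Markov's inequality, (c) fails with probability at most $7/64$. The movable fraction has mean at least $7/16$, so (b) holds with probability at least

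$$\frac{7/16-1/3}{2/3}=\frac{10}{64}.$$

Hence a suitable $P$ exists. We find one by enumeration and return it.

*Step 4: The pattern is not that of $Q^*$.* Suppose that $Q^*\cap N_X=P$. For each item $j\in P$, choose $D^j\in\mathcal D$ with $D^j\cap Q^*=\{j\}$. These sets are narrow by (a). Call a $t$-set $Y\subseteq X$ *clean* if no $D^j$ with $j\in P\cap N_Y$ touches an index of $Y$ other than that of $j$. There are at most $dw$ offending ordered pairs of indices. So the fraction of $t$-sets that are not clean is at most $t^2w/(d-1)\le1/24$.

Let $Y$ be movable and clean, with move $U\to U'$. We claim that

$$Q^Y=(Q^*\setminus U)\cup U'$$

is not new. In type I, this follows from the minimality of $Q^*$.

In type II, suppose that $V\subseteq Q^Y\cup C$ is a violator. For $j\in U$, the only item of $Q^Y$ that can lie in $D^j$ is the item of $U'$ in the GUB of $j$. By (7), $V$ contains that item. Thus $U'\subseteq V$. By the definition of a move, $(V\setminus U')\cup U$ is then a violator in $Q^*\cup C$, which is impossible. So $Q^Y$ is independent. It has the same size as $Q^*$ and larger $\tilde a$-weight, and hence is not new.

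In either type we may therefore choose $D_Y\in\mathcal D$ disjoint from $Q^Y$. It misses $P^Y$ and $Q^*\setminus N_X$. It meets $P$ only inside $N_Y$, so it is narrow by (a).

Now take a uniformly random test. Call $i$ *good* if $Y_i$ is movable and clean and $D_{Y_i}$ touches no index of any other $Y_{i'}$. Given a movable and clean $Y_i$, the last requirement fails with probability at most $wkt/(d-t)\le1/24$. Each $i$ is thus good with probability at least

$$\frac13-\frac1{24}-\frac1{24}=\frac14 .$$

Hence at least $k/8$ indices are good with probability at least $(1/4-1/8)/(7/8)=1/7$. Every such test pins $P$, since the corresponding set $W$ contains $Q^*$ and is therefore new. This contradicts (c). □

**Theorem 6.** *Given a 0–1 knapsack with nonoverlapping GUB constraints, a minimal cover $C$ of size $r$, and $m$ facets of $C$, one can find another facet of $C$, or determine that there is none, with*

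$$(r+m)^{O(\log n\,\log^2r)}$$

*arithmetic operations on numbers of polynomial length.*

**Proof.** If $m=0$, find a basis greedily. Otherwise carry out the preliminary step, and apply Lemma 5 to each of the $n^{O(d)}$ frames of size $d$ and type I or II. If no new independent set appears, every such frame has an excluded pattern.

Number the GUBs $1,\dots,|L|$. Let $\mathcal A_i$ consist of the selections $Q\subseteq\bar C\cap N_{\{1,\dots,i\}}$ such that $Q\cap N_X$ differs from the excluded pattern for each of these frames with $X\subseteq\{1,\dots,i\}$. We obtain $\mathcal A_i$ by extending the members of $\mathcal A_{i-1}$ and discarding those that fail. If $Q^*$ exists, it belongs to $\mathcal A_{|L|}$. So it suffices to check each member of this family for being new and independent.

It remains to bound $|\mathcal A_i|$, for which we use Natarajan's argument [13]. A family of selections *shatters* a frame $X$ if every pattern occurs as the intersection of a member with $N_X$. We claim that a family $\mathcal A$ has at most as many members as it has shattered frames.

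Let $\mathcal A'$ be the family of restrictions of its members to all GUBs but the last. For options $o\ne o'$ at the last GUB, let $\mathcal A_{o,o'}$ consist of the restrictions that extend by both. Since $u\le1+\binom u2$ for every positive integer $u$,

$$|\mathcal A|\le|\mathcal A'|+\sum_{\{o,o'\}}|\mathcal A_{o,o'}|.$$

Frames shattered by $\mathcal A'$ are shattered by $\mathcal A$. A frame shattered by $\mathcal A_{o,o'}$ extends by $\{o,o'\}$ to a frame shattered by $\mathcal A$. All these frames are different, so the claim follows by induction on the number of GUBs.

A frame of size at least $2d$ contains a frame of size $d$ and type I or II, so $\mathcal A_i$ does not shatter it. There are at most $(n^2+1)^{2d}$ smaller frames. The total work is therefore $n^{O(d)}$, and $d=O(\log^2r\,\log(r+m))$. □

Repeated application of Theorem 6 lists all facets of $C$ in incremental quasi-polynomial time. Combining the two bounds gives the following.

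**Corollary 7.** *Assume ETH. With or without nonoverlapping GUB constraints, deciding whether a list contains all facets of a given minimal cover is neither in P nor coNP-hard under polynomial-time reductions.*

**Proof.** The first assertion follows from Theorem 4(i). If the problem were coNP-hard, Theorem 6 would give a quasi-polynomial algorithm for 3-SAT. □
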